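\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\reach}{\mathsf{Reach}}
\newcommand{\tp}{\mathsf{top}}
\newcommand{\In}{\mathsf{In}}
\newcommand{\Out}{\mathsf{Out}}
\newcommand{\gR}{\mathrel{\mc R}}
\newcommand{\gL}{\mathrel{\mc L}}
\newcommand{\gH}{\mathrel{\mc H}}
\newcommand{\rem}{\smallskip\noindent\textit{Remark.} }

\title{Reachability Analysis without Reversal Bounds:\\
A Classification of Finite Register Types for a Fixed Number of Automata
on Context-free Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Reachability is undecidable for finite-state machines that walk on the graphs
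of a grammar and share registers at the nodes. Dimitrova and Majumdar recovered
decidability on series-parallel graphs by bounding the number of reversals and
the number of registers. We drop both bounds and determine exactly which kinds
of registers keep the problem decidable.

A register type is a prefix-closed regular language of legal operation
sequences. The machines are nondeterministic and may pass a node without
accessing its register, and the target may prescribe the states of all of them.
For one machine, reachability over hyperedge-replacement grammars is decidable
if and only if the type is closed under subwords or is \emph{repeatable}: for
some $n\ge 1$, replacing a factor of a legal sequence by its $(n+1)$-st power
always preserves legality. For each fixed number $m\ge2$ of machines, it is
decidable if and only if the type is closed under subwords. All negative results
hold already on strings.

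Repeatable types include monotone flags, consensus objects, and finite-group
accumulators that freeze when read. They can force unboundedly many reversals.
Our decision procedure rests on a finiteness theorem for regular languages
closed under repetition of loops, which we derive from the solution of the
restricted Burnside problem.
\end{abstract}

\section{Introduction}

A program that traverses a linked structure can be modeled as a finite-state
machine that walks on a graph and accesses a small amount of memory at each
node. When the possible structures are described by a graph grammar, safety
verification becomes an emptiness problem: is there a derived graph on which an
error is reachable? With ordinary read/write memory, a single machine on a path
is a linear bounded automaton, so the problem is undecidable.

The usual remedy is to examine only some of the runs. Dimitrova and
Majumdar~\cite{DM} consider a fixed number of machines on the graphs of a
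series-parallel grammar. They prove that reachability is decidable when each
machine makes a bounded number of reversals and the graph carries a bounded
number of registers. Such an analysis can find errors, but it says nothing about
the runs that exceed the bounds.

In this paper, we ask when the bounds can be dropped. We place a register at
every node, allow all runs and all hyperedge-replacement grammars, and vary the
operations that a register offers. A \emph{register type} is the prefix-closed
regular language of its legal histories, so every finite-state object is
covered. As in~\cite{DM}, the machines are nondeterministic, they can pass a
node without affecting its register, and the target may mention all of them. We
settle the problem for every type and every fixed number $m$ of machines:

\begin{center}
\begin{tabular}{l|c|c}
register type & $m=1$ & $m\ge2$\\\hline
subword-closed & decidable & decidable\\
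repeatable, not subword-closed & decidable & undecidable\\
neither & undecidable & undecidable
\end{tabular}
\end{center}

A type is subword-closed if operations can always be omitted from a legal
history. It is repeatable if, for some fixed $n\geq 1$, any stretch of a legal
history can be performed $n$ more times on the spot. Both properties are
decidable. On strings, the first column identifies the finite memory cells with
which a single two-way head can recognize only regular languages. For instance,
a tape of test-and-set bits gives an undecidable emptiness problem, while a tape
of consensus objects gives only regular languages.

The main work lies in the second row. A machine with repeatable registers may
have to cross a cut of the graph unboundedly often, and the order of the
crossings matters. Our algorithm uses two facts. First, each side of a cut
permits a regular set of crossing sequences, and this set is closed under
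repetition of loops. Second, for any finite family of such sets, a bounded
number of sequences suffices to witness all nonempty intersections. The bound
does not depend on the sizes of the automata for the sets, and hence not on the
graph. The second fact contains the positive solution of the restricted Burnside
problem as a special case, and we deduce it from that solution.

With two machines the picture changes. They can be made to take turns for a
number of rounds prescribed by the graph. This lets them test an upper bound on
the value of a max-plus automaton, which yields undecidability.

\paragraph{Other Related Work}
Bounded crossing sequences give regularity~\cite{Hennie}, and bounded tree width
of runs explains many decidable restrictions of automata with
storage~\cite{MP}. Repeatable registers fall outside both explanations
(Example~\ref{ex:reversals}). Wang~\cite{Wang} showed that a tape which can be
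marked and tested, but never erased, is universal. Our undecidability proof for
one machine is in that tradition.

The closest positive result is due to Lohrey, Steinberg and
Zetzsche~\cite{LSZ}. They decide membership in rational subsets of the wreath
product of a finite group with a virtually free group. In essence this concerns
one machine with group-valued registers on a tree. Their proof also exploits
the repetition of loops, through a well-quasi-order. Repetition on the spot
does not give a well-quasi-order, since square-free words are pairwise
incomparable. We use instead the induction on alphabets of Green and
Rees~\cite{GR}, who related the semigroup identity $x^{n+1}=x$ to the Burnside
problem.

Zetzsche~\cite{Zetzsche} studies which storage mechanisms, given by graph
monoids, have decidable emptiness for one-way automata. Esparza, Ganty and
Majumdar~\cite{EGM} treat unboundedly many anonymous processes that share a
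read/write register. Bozga, Iosif, Sangnier and Villani~\cite{BISV} decide
coverability for pebble-passing networks defined by graph grammars. In our
setting the number of processes is fixed, and the unbounded resource is the
memory spread over the graph.

\section{Graph-grammar Transition Systems with Typed Registers}

A \emph{factor} of a word is a contiguous part of it. A \emph{subword} is
obtained by deleting arbitrary letters.

\subsection{Graph grammars}

A \emph{graph} is a finite directed multigraph with edge labels from a finite
alphabet $\Sigma$. A \emph{$k$-graph} $H$ is a graph with a sequence of $k$
distinct \emph{external} nodes; its other nodes are \emph{internal}. A
\emph{$k$-context} $C$ is a graph with an initial node and a sequence of $k$
distinct nodes. The graph $C[H]$ is the disjoint union of $C$ and $H$ with the
two sequences fused node by node.

A \emph{grammar} $\mc G$ is a hyperedge-replacement grammar~\cite{CE}. It has a
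finite set $V$ of variables, each with an arity, and finitely many rules. A rule
replaces a hyperedge that is labeled with a variable of arity $k$, and attached
to $k$ distinct nodes, by a $k$-graph that may contain further hyperedges.
Derivations start from a fixed hypergraph containing the initial node. We write
$\mc L(\mc G)$ for the set of derived graphs. The series-parallel grammars
of~\cite{DM} are a special case in which all arities are $2$.

We use context-freeness in the following form. A subtree of a derivation tree,
rooted at a variable $v$, decomposes the derived graph as $C[H]$, where $H$ is
derived by the subtree. Substituting another tree for $v$, which derives $H'$,
gives a derivation of $C[H']$.

Our lower bounds use only the family $\mc P$ of directed paths with label
sequence in ${\vdash}\{\mathsf a,\mathsf b\}^*{\dashv}$, whose first node is
initial. It is generated by a series-parallel grammar.

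\subsection{Register types}

\begin{definition}[Register type]
A \emph{register type} is a nonempty prefix-closed regular language
$L\subseteq O^*$ over a finite set $O$ of \emph{operations}. Its words are
called \emph{legal}. The type is
\begin{itemize}
\item \emph{subword-closed} if every subword of a legal word is legal;
\item \emph{$n$-repeatable}, for $n\geq 1$, if $pzs\in L$ implies
$pz^{n+1}s\in L$ for all $p,z,s\in O^*$;
\item \emph{repeatable} if it is $n$-repeatable for some $n\ge1$.
\end{itemize}
\end{definition}

An operation includes its response, so reading $0$ and reading $1$ are different
operations.

\begin{example}
The following types are repeatable.
\begin{itemize}
\item A \emph{flag} has an operation $\mathsf{set}$, which is always legal, and
an operation $\mathsf{wait}$, which is legal once $\mathsf{set}$ has occurred.
Here $n=1$.
\item A \emph{consensus object} over a finite set of values has operations
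``propose $v$ and receive $d$''. A history is legal if every received value
equals the first proposed value. Again $n=1$.
\item An \emph{accumulator} holds an element of a finite monoid satisfying
$x^{n+1}=x$, for example a finite group. An update multiplies the content by a
given element. A read returns the content and freezes it, so that later updates
have no effect.
\end{itemize}
A resource that can be used at most once is subword-closed but not repeatable.
A read/write bit with initial value $0$ has neither property: the write cannot
be dropped from $\mathsf{write}_1\,\mathsf{read}_1$, and
$\mathsf{read}_0\,\mathsf{write}_1$ cannot be repeated. A test-and-set bit, whose
legal words are the prefixes of words in $\mathsf{win}\,\mathsf{lose}^*$, also
has neither.
\end{example}

\begin{proposition}\label{prop:criteria}
Given an automaton for $L$, one can decide whether $L$ is subword-closed and
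whether it is repeatable, and in the latter case compute a suitable $n$.
Moreover:
\begin{itemize}
\item[(a)] If $L$ is not subword-closed, there are words $p,s$ and an operation
$b$ with $pbs\in L$ and $ps\notin L$.
\item[(b)] If $L$ is not repeatable, there are a word $z$ and finitely many
pairs $(p_i,s_i)$ such that $p_izs_i\in L$ for all $i$, while for each $k\ge2$
there is an $i$ with $p_iz^ks_i\notin L$.
\end{itemize}
\end{proposition}

\begin{proof}
Write $x\preceq y$ if $pxs\in L$ implies $pys\in L$ for all $p,s$. This preorder
is compatible with concatenation and can be computed on the finite syntactic
monoid of $L$. The type is subword-closed iff $b\preceq\varepsilon$ for every
operation $b$. This gives the first test and (a).

Choose $\omega\geq 1$ such that all $\omega$-th powers in the syntactic monoid
are idempotent. If $z\preceq z^k$ with $k\ge2$, then $z\preceq z^{1+j(k-1)}$ for
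all $j$, and $j=\omega$ gives $z\preceq z^{\omega+1}$. So $L$ is repeatable iff
it is $\omega$-repeatable, which can be tested. If it is not, some $z$ satisfies
$z\not\preceq z^k$ for all $k\ge2$. These powers lie in finitely many syntactic
classes, and one separating pair for each class gives (b).
\end{proof}

\subsection{Machines and the verification problem}

A \emph{machine} $\mc M$ has a finite set $Q$ of states, an initial state $q^0$,
and two kinds of transitions. A \emph{move} $(q,(\sigma,d),q')$ takes the
machine across an incident edge labeled $\sigma$, forward if $d=1$ and backward
if $d=-1$. An \emph{access} $(q,o,q')$ applies $o\in O$ to the register at the
current node. A \emph{walk} is a sequence of consecutive steps of one machine,
with no condition on the operations.

\begin{definition}[Run]
A \emph{run} of $m$ copies of $\mc M$ on a graph is an interleaving of $m$ walks
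that start at the initial node in state $q^0$, such that the sequence of
operations applied at each node, its \emph{history}, belongs to $L$. A
\emph{target} is a multiset $S$ of states. The graph is \emph{accepted} if, at
the end of some run, $S$ is contained in the multiset of states of the machines
at some node.
\end{definition}

The model of~\cite{DM} corresponds to Boolean registers with atomic
read-modify-write operations, a transition there being an access followed by a
move. The problem $\reach(L,m)$ takes a machine $\mc M$, a target $S$ and a
grammar $\mc G$. It asks whether $m$ copies of $\mc M$ accept some graph in
$\mc L(\mc G)$.

\begin{example}\label{ex:reversals}
Consider one machine with flags on a path in $\mc P$. It may leave an inner node
in the forward direction only after a $\mathsf{wait}$ there, and after each
$\mathsf{set}$ it must return to the beginning. To reach the end it has to make
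a separate trip for every inner node. Thus the number of reversals is unbounded.
If we link consecutive steps of the machine and consecutive accesses to each
register, these runs contain arbitrarily large grids as minors.
\end{example}

We can now state the classification.

\begin{theorem}\label{thm:main}
Let $L$ be a register type and $m\ge1$. Then $\reach(L,m)$ is decidable if and
only if $L$ is subword-closed, or $m=1$ and $L$ is repeatable. In the decidable
cases $L$ may be part of the input. In all other cases the problem is
undecidable even for the fixed family $\mc P$.
\end{theorem}

For repeatable types we prove more. Given a single machine and a target, call
two $k$-graphs $H,H'$ \emph{equivalent} if, for every $k$-context $C$, the graph
$C[H]$ is accepted exactly when $C[H']$ is.

\begin{theorem}\label{thm:index}
For one machine with an $n$-repeatable register type, the number of equivalence
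classes of $k$-graphs is bounded by a computable function of $n$, $k$ and $|Q|$.
For such machines it is decidable whether some graph of a given grammar is
accepted, whether all are accepted, and whether all those accepted by one
machine are accepted by another.
\end{theorem}

\begin{corollary}\label{cor:regular}
Identify strings with labeled paths. Single machines with register type $L$
accept only regular sets of strings if and only if $L$ is subword-closed or
repeatable.
\end{corollary}

\section{Properties of Paths under Repetition of Loops}\label{sec:paths}

Fix $n\ge1$ and a finite directed multigraph $D$. Paths in $D$ may repeat edges,
and there is an empty path at each vertex. A \emph{loop} is a path that ends
where it starts. Write $pzs\to pz^{n+1}s$ when $z$ is a loop; we say that $z$ is
\emph{repeated}. Let $\Rightarrow$ be the reflexive and transitive closure of
$\to$. If $u\Rightarrow v$, we call $v$ an \emph{expansion} of $u$. It has the
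same endpoints and uses the same set of edges as $u$. A set of paths is
\emph{stable} if it is regular and closed under expansion.

We establish two properties. The first is confluence; for rewriting of this kind
on words, see Leupold~\cite{Leupold}.

\begin{proposition}\label{prop:confluence}
Any two expansions of a path have a common expansion.
\end{proposition}

\begin{proof}
Write $u\rightrightarrows v$ if $v$ arises by repeating each member of a family
of non-overlapping loops in $u$. This relation contains $\to$ and is contained
in $\Rightarrow$. We claim that if $u\to u_1$ and $u\rightrightarrows u_2$, then
$u_1\rightrightarrows v$ and $u_2\Rightarrow v$ for some $v$. Let $u=pzs$, where
$z$ is the loop repeated in $u_1$.

Suppose that $z$ lies inside a member $y$ of the family. Let $y'$ be $y$ with
$z$ repeated. We obtain $v$ from $u_2$ by replacing all $n+1$ copies of $y$ by
$y'$.

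Otherwise write $z=x_1x_2x_3$. Here $x_1$ is the part of $z$ covered by a member
that starts before $z$, and $x_3$ is the part covered by a member that ends
after $z$; either may be empty. Every member lies within one of $px_1$, $x_2$
and $x_3s$. Repeating the members turns these three paths into paths of the form
$p'x_1$, $x_2'$ and $x_3s'$. So $u_2=p'x_1x_2'x_3s'$, and $x_1x_2'x_3$ is a loop.
Put $v=p'(x_1x_2'x_3)^{n+1}s'$. Then $u_2\to v$ and
\[
u_1=px_1\,x_2\,(x_3x_1x_2)^n\,x_3s\;\rightrightarrows\;
p'x_1\,x_2'\,(x_3x_1x_2')^n\,x_3s'=v .
\]

By induction, the claim holds with $u\Rightarrow u_1$ in place of $u\to u_1$. A
second induction, on the number of steps leading to $u_2$, proves the
proposition.
\end{proof}

The second property is the finiteness theorem on which the algorithm rests.

\begin{proposition}\label{prop:finite}
There is a number $N$, computable from $D$ and $n$, with the following property.
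For every finite family $\mc K$ of stable sets there is a set $W$ of at most $N$
paths such that, for every path $w$, some $w'\in W$ belongs to all members of
$\mc K$ that contain $w$.
\end{proposition}

The proof uses the solution of the restricted Burnside problem by
Zelmanov~\cite{Zelmanov}, in the effective form given by Vaughan-Lee and
Zelmanov~\cite{VZ}.
\begin{itemize}
\item[(RB)] There is a computable function $\beta$ such that every finite group
that has at most $g$ generators and satisfies $x^n=1$ has at most $\beta(g,n)$
elements.
\end{itemize}
It also uses Green's relations on a finite semigroup~\cite{Pin}. We write
$s\gR s'$ if each of $s,s'$ is a right multiple of the other, $s\gL s'$ if each
is a left multiple of the other, and $s\gH s'$ if both hold. Multipliers may be
empty. We need two standard facts and their left-right duals.
\begin{itemize}
\item[(G1)] If $s$ is a two-sided multiple of $sx$, then $sx\gR s$.
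\item[(G2)] If $sxy=s$, then right multiplication by $x$ and right
multiplication by $y$ are mutually inverse bijections between the
$\mc H$-classes of $s$ and of $sx$.
\end{itemize}

\begin{proof}[Proof of Proposition~\ref{prop:finite}]
Write $u\le v$ if $u$ and $v$ have the same endpoints and $pus\in K$ implies
$pvs\in K$, for all paths $p,s$ and all $K\in\mc K$. This preorder is compatible
with concatenation, and $u\Rightarrow v$ implies $u\le v$. By regularity it has
finitely many equivalence classes $[u]$, which it partially orders.

By Proposition~\ref{prop:confluence}, the classes of the expansions of a path
$w$ form a finite directed set. Let $\tp(w)$ be its greatest element. Confluence
also shows that $w\Rightarrow w'$ implies $\tp(w')=\tp(w)$. In particular, once
an expansion has class $\tp(w)$, so do all its further expansions. Let $W$
contain one path from each class of the form $\tp(w)$. Since $[w]\le\tp(w)$, it
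remains to bound the number of values of $\tp$ independently of $\mc K$.

For a set $B$ of edges, a \emph{$B$-path} uses only edges in $B$, and it is
\emph{full} if it uses all of them. We construct numbers $N_j$ such that $\tp$
takes at most $N_j$ values on $B$-paths whenever $|B|=j$. Let $N_0$ be the number
of vertices. Now let $|B|=j\ge1$ and put $t=jN_{j-1}$. On $B$-paths that are not
full, $\tp$ takes at most $t$ values. We may assume that a full path exists.

Suppose first that some $a\in B$ lies on no loop within $B$. A full path then
has the form $w=uav$ with $a$ absent from $u$ and $v$. Its expansions are
exactly the paths $u'av'$ with $u\Rightarrow u'$ and $v\Rightarrow v'$. Hence
$\tp(w)=\tp(u)[a]\tp(v)$, which leaves at most $t^2$ values.

Otherwise the subgraph formed by $B$ is strongly connected. From now on all
paths lie in this subgraph. Their classes form a finite semigroup, once we add a
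zero for undefined products.

\medskip\noindent\emph{Step 1: a full prefix can be continued arbitrarily.}
If $p$ is a full prefix of $w$ and $pz$ is a path, then $w$ has an expansion with
prefix $pz$. Indeed, the first edge $a$ of $z$ occurs in $p$. The suffix of $p$
starting at that occurrence is a loop, and repeating it gives an expansion with
prefix $pa$. Continue by induction on the length of $z$. The dual statement
holds for full suffixes.

\medskip\noindent\emph{Step 2: the $\mc H$-class of $\tp(w)$.}
Let $ua$, with $a\in B$, be the shortest full prefix of a full path $w$. The
\emph{head} of $w$ is the pair $(\tp(u),a)$. The \emph{tail} is defined dually.
There are at most $tj$ heads and at most $tj$ tails.

Let $w_1,w_2$ have the same head $(h,a)$. If $ua$ is the shortest full prefix of
$uay$, every expansion of $uay$ has the form $u'ay'$ with $u\Rightarrow u'$. So
$w_i$ has an expansion $u_iay_i$ of class $\tp(w_i)$, and by expanding $u_i$
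further we may assume $[u_i]=h$. By Step~1, $u_1ay_1$ has an expansion
$u_1ay_2z$. Therefore
\[
\tp(w_1)=[u_1ay_2z]=[u_2ay_2z]=\tp(w_2)[z].
\]
By symmetry, $\tp(w_1)\gR\tp(w_2)$. Dually, equal tails give
$\tp(w_1)\gL\tp(w_2)$.

\medskip\noindent\emph{Step 3: a congruence that is invariant under expansion.}
By strong connectivity, some path $\Omega$ contains a representative of every
class as a factor. Let $J$ be the set of classes of paths with factor $\Omega$.
Nonzero multiples of elements of $J$ lie in $J$, and each element of $J$ is a
two-sided multiple of every nonzero element. Thus (G1) shows that for
$e,f\in J$, every nonzero product $exf$ satisfies $exf\gR e$ and $exf\gL f$. By
Step~1, $\tp(w)\in J$ for every full $w$.

Write $u\equiv v$ if $u,v$ have the same endpoints and $e[u]f=e[v]f$ for all
$e,f\in J$. This is a congruence of finite index. We claim that
\begin{equation}\label{eq:order}
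u\le v\quad\text{implies}\quad u\equiv v .
\end{equation}
If $s=e[u]f$ and $s'=e[v]f$ are nonzero, then $s\le s'$ and $s\gH s'$. Write
$s'=sx$. By (G2), $x$ permutes the $\mc H$-class of $s$, so
$s\le sx\le sx^2\le\dots\le sx^i=s$ for some $i\geq1$. Hence $s=s'$, which
proves~\eqref{eq:order}. Consequently, a path is $\equiv$-equivalent to its
expansions, and $\tp(u)=\tp(v)$ implies $u\equiv v$.

Next we show that the head, the tail and the $\equiv$-class of a full path
together determine its $\tp$. Let $w,w'$ agree on these data, and put $s=\tp(w)$
and $s'=\tp(w')$. Then $s\gH s'$ by Step~2. Choose $x$ with $sxs$ nonzero. Since
$sxs\gL s$, we have $s=ysxs$ for some $y$, so $e=ysx\in J$ satisfies $es=s$.
Dually, some $f\in J$ satisfies $sf=s$. As $s'$ is both a right and a left
multiple of $s$, also $es'f=s'$. Using~\eqref{eq:order}, we get
\[
s=esf=e[w]f=e[w']f=es'f=s'.
\]

\medskip\noindent\emph{Step 4: counting the classes of $\equiv$.}
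We now work in the finite semigroup of $\equiv$-classes, again with a zero. Call
an element \emph{full} if it contains a full path. If $w$ is full and $wz$ is a
path, Step~1 gives $w\Rightarrow wzy$ for some $y$. So $w$ and $wz$ are
$\mc R$-equivalent in this semigroup. In particular, a full path is
$\mc R$-equivalent to its shortest full prefix, whose $\equiv$-class is
determined by the head. Hence the full elements lie in at most $tj$
$\mc R$-classes. Dually they lie in at most $tj$ $\mc L$-classes, and so in at
most $(tj)^2$ $\mc H$-classes.

Let $X$ be the $\mc H$-class of a full element $s$. The $\mc R$-class of $s$
consists of full elements, so it splits into at most $tj$ $\mc H$-classes $Y$.
By (G2), there are paths $r_Y$ and $\bar r_Y$ that act on the right as mutually
inverse bijections $X\to Y$ and $Y\to X$. Take both empty for $Y=X$. If an edge
$a\in B$ can follow the elements of $Y$, then by (G2) it maps $Y$ bijectively
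onto an $\mc H$-class $Z$ in the same $\mc R$-class. So $r_Y\,a\,\bar r_Z$ is a
loop that permutes $X$. Let $\Gamma$ be the finite group generated by these at
most $tj^2$ permutations.

Every element of $\Gamma$ is induced by a loop $z$, and $z^{n+1}\equiv z$. Hence
$\Gamma$ satisfies $x^n=1$. Moreover, $\Gamma$ is transitive on $X$. To see this,
write an element of $X$ as $sa_1\cdots a_l$ with edges $a_i$, and let $Y_i$ be
the $\mc H$-class of $sa_1\cdots a_i$. Inserting $\bar r_{Y_i}r_{Y_i}$ after each
$a_i$ leaves the product unchanged and writes it as $s$ followed by generators
of $\Gamma$. By (RB), $|X|\le|\Gamma|\le\beta(tj^2,n)$.

\medskip
So the full paths fall into at most $(tj)^2\beta(tj^2,n)$ classes of $\equiv$. By
Step~3, $\tp$ takes at most $(tj)^4\beta(tj^2,n)$ values on them. Thus
\[
N_j=t+(tj)^4\,\beta(tj^2,n)
\]
suffices in both cases. We take $N=N_j$, where $j$ is the number of edges of $D$.
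\end{proof}

\rem
Proposition~\ref{prop:finite} in turn implies (RB). Let $D$ have one vertex and
$g$ edges, and map the edges to the generators of a finite group satisfying
$x^n=1$. The preimages of the group elements are nonempty, pairwise disjoint and
stable, so the group has at most $N$ elements. For $n=1$, which covers flags and
consensus objects, we can take $\beta=1$ and (RB) is not needed.

\section{Decision Algorithms}\label{sec:algorithm}

We first treat one machine with an $n$-repeatable type. We may assume that the
target is a single state, since the other cases are trivial. We describe what
each side of a cut can do by a stable set, and then apply
Proposition~\ref{prop:finite} to shorten derivations.

\subsection{Languages of crossing sequences}

For an arity $k$, let $D_k$ have the vertices $\bot$, $\top$, and all pairs
$(i,q)$ with $1\le i\le k$ and $q\in Q$. The pair $(i,q)$ stands for the machine
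being in state $q$ at the $i$-th node shared by a context and a $k$-graph. The
vertex $\bot$ stands for state $q^0$ at the initial node, and $\top$ for the
target state at any node. For all vertices $x\ne\top$ and $y\ne\bot$ there is an
\emph{outer} edge from $x$ to $y$. If also $x\neq\bot$, there is an \emph{inner}
edge from $x$ to $y$ as well.

A \emph{realization} of an inner edge in a $k$-graph $H$ is a walk in $H$ that
starts and ends as the edge prescribes and accesses only internal nodes. A
realization of an outer edge in a $k$-context $C$ is a walk in $C$ that starts
and ends as prescribed; it may access any node of $C$. Realizations may be
empty.

Let $\In(H)$ be the set of paths from $\bot$ to $\top$ for which we can choose a
realization of each occurrence of an inner edge so that these walks, performed
in order, give every node of $H$ a legal history. Define $\Out(C)$ in the same
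way from the outer edges.

\begin{proposition}\label{prop:cut}
The sets $\In(H)$ and $\Out(C)$ are stable. The graph $C[H]$ is accepted if and
only if $\In(H)\cap\Out(C)\ne\emptyset$.
\end{proposition}

\begin{proof}
A finite automaton for $\In(H)$ stores, for each node of $H$, the state of a
deterministic automaton for $L$. An inner edge changes this tuple as some
realization would, and an outer edge leaves it unchanged. So $\In(H)$ is regular.
When a loop of a path in $\In(H)$ is repeated, we use the same realizations in
every copy. This replaces one factor $z$ of each history by $z^{n+1}$, which
preserves legality. The same arguments apply to $\Out(C)$.

In an accepting run on $C[H]$, call a step inner if it moves along an edge of $H$
or accesses an internal node of $H$, and outer otherwise. Between steps of
different kinds, the machine is at a shared node. Cut the run into maximal
segments of one kind, beginning with a possibly empty outer segment. These
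segments realize a path in $\In(H)\cap\Out(C)$.

Conversely, given a path in the intersection, concatenate the realizations of
its edges. Internal nodes of $H$ are accessed only by inner realizations, and all
other nodes only by outer ones. So all histories are legal, and we obtain an
accepting run.
\end{proof}

\subsection{The algorithm for repeatable types and its correctness}

\begin{proof}[Proof of Theorem~\ref{thm:index}]
Let $N$ be given by Proposition~\ref{prop:finite} for $D_k$ and $n$. Suppose that
there are $2^N+1$ pairwise inequivalent $k$-graphs, and choose a distinguishing
context for each pair. Apply Proposition~\ref{prop:finite} to the finitely many
sets $\In(H)$ and $\Out(C)$ involved, obtaining $W$. For these graphs and
contexts, Proposition~\ref{prop:cut} shows that
\[
C[H]\text{ is accepted}\iff \In(H)\cap\Out(C)\cap W\ne\emptyset .
\]
Two of the graphs have the same set $\In(H)\cap W$, so none of the chosen
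contexts distinguishes them. This contradiction shows that there are at most
$2^N$ classes.

Given $\mc G$, compute the maximum $I$ of these bounds over the arities of its
variables. Consider a smallest derivation tree of an accepted graph. No branch
contains two occurrences of the same variable that derive equivalent graphs,
since we could substitute the lower subtree for the upper one. So every branch
contains at most $|V|\cdot I$ variables.

The algorithm enumerates the finitely many such trees and tests each derived
graph for acceptance, which is a finite-state reachability question. The same
bound applies to a smallest derivation of a rejected graph. For a graph accepted
by one machine and rejected by another, we replace $I$ by the product of the two
bounds.
\end{proof}

\subsection{Subword-closed types}

\begin{proposition}\label{prop:subword}
Let $L$ be subword-closed and $m\geq1$. The set of accepted graphs is effectively
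definable in monadic second-order logic (MSO) with quantification over sets of
nodes and sets of edges. Hence $\reach(L,m)$ is decidable.
\end{proposition}

\begin{proof}
If a machine is twice at the same node in the same state, delete its steps in
between. Each history is replaced by a subword, and the final positions and
states are unchanged. So we need only consider runs in which every machine
follows a simple path through the pairs (node, state).

Such a run applies at most $m|Q|$ operations at each node. It can be described by
a bounded number of sets. For each machine and transition, we record the nodes
or edges at which the transition is taken. For each node, we record the order of
its accesses. A description comes from an accepting run exactly when:
\begin{itemize}
\item the steps of each machine form a simple path from the initial pair;
\item the ends of these paths satisfy the target;
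\item every history is legal;
\item the union of the orders along the paths and the orders at the nodes is
acyclic.
\end{itemize}
All four conditions are expressible in MSO. It is decidable whether a
hyperedge-replacement grammar derives a model of a given MSO
sentence~\cite{CE}.
\end{proof}

\section{Undecidable Cases}\label{sec:undecidable}

In this section $L$ is not subword-closed, and $p,b,s$ are as in
Proposition~\ref{prop:criteria}(a). A machine on a path in $\mc P$ can group the
nodes into \emph{blocks} of any fixed length by counting in its finite control.
So we may assume that each block has any fixed number of registers and carries a
letter from any fixed alphabet. The end markers allow a machine to sweep over
all blocks and to check the encoding.

\subsection{Signals}

A \emph{signal} is a register with a designated sender and a designated
receiver, which may be the same machine. The receiver applies $p$ once, in an
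initial sweep. To \emph{send} is to apply $b$, and to \emph{receive} is to apply
$s$. There are no other accesses. Signals have two properties.
\begin{itemize}
\item[(S1)] No receive is completed before the first send. Otherwise the history
at the end of the first receive would be $ps\notin L$.
\item[(S2)] Initialization, followed by one send and then one receive, is legal,
and so is every prefix of this sequence.
\end{itemize}
We assume nothing about the legality of repeated sends or receives.

\subsection{One machine}

\begin{proposition}\label{prop:one}
If $L$ is neither subword-closed nor repeatable, then $\reach(L,1)$ is
undecidable on $\mc P$.
\end{proposition}

\begin{proof}
Take $z$ and the pairs $(p_i,s_i)$ from Proposition~\ref{prop:criteria}(b). A
\emph{guard} has one register for each $i$. To \emph{open} it, the machine applies
$p_i$ to the $i$-th register, for every $i$. To \emph{use} it, the machine applies
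$z$ to each register. To \emph{close} it, the machine applies $s_i$ to the $i$-th
register, for every $i$. Opening, using $k$ times and closing is legal for $k=1$
and illegal for $k\ge2$.

A \emph{token} consists of a signal and two guards. To \emph{put} the token, the
machine uses the first guard and sends. To \emph{take} it, the machine uses the
second guard and receives.

Our machine has four tokens in each block. It first initializes all signals and
opens all guards. It then executes a main phase. Finally it sweeps over all
guards, optionally uses each once, closes it, and accepts. In an accepting run,
the main phase puts each token at most once and takes it at most once. By (S1),
it takes a token only after putting it. Conversely, every main phase that obeys
this discipline extends to an accepting run: we apply (S2), and the last sweep
uses exactly the unused guards.

The four tracks of tokens represent four pebbles that move only to the right.
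The main phase starts by putting the four tokens of the first block. To
\emph{advance} a pebble, the machine walks to some block, takes the token of that
pebble there, and puts its token in the next block. By induction, each pebble
has exactly one token that has been put and not taken, and all its tokens
further right are unused. So the discipline is obeyed exactly when the machine
always chooses the current block of the pebble.

We now simulate a two-counter machine started with both counters zero. A counter
is the position of a pebble $X$ minus the position of a pebble $Y$.
\begin{itemize}
\item To increment, advance $X$.
\item To verify that the counter is zero, advance $X$ and $Y$ from the same
block.
\item To verify that it is positive, advance $Y$ from some block and $X$ from a
block strictly to the right of that one.
\item To decrement, verify that the counter is positive and then advance $Y$.
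\end{itemize}
Both tests preserve the value of the counter. The main phase ends when the
counter machine halts. Some path in $\mc P$ is accepted iff the counter machine
halts, and this is undecidable~\cite{Minsky}.
\end{proof}

\subsection{Two or more machines}

Guards are no longer available, since $L$ may be repeatable. We reduce instead
from the following problem, which is undecidable by a theorem of
Krob~\cite{Krob}; see also~\cite{ABK}.
\begin{itemize}
\item[(K)] Given a nondeterministic finite automaton $\mc A$ with integer weights
on its transitions, is there a nonempty word on which every accepting run of
$\mc A$ has negative total weight?
\end{itemize}
The clock in the next proof adapts the chains of overlapping locks of Kahlon,
Ivan\v{c}i\'c and Gupta~\cite{KIG}. Here the machines themselves take the place of
the locks.

\begin{proposition}\label{prop:two}
If $L$ is not subword-closed and $m\ge2$, then $\reach(L,m)$ is undecidable
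on $\mc P$.
\end{proposition}

\begin{proof}
With its first move, each machine permanently chooses one of the roles $0$, $1$
and \emph{idle}. An idle machine does nothing further. The target consists of a
final state of role $0$, a final state of role $1$, and $m-2$ idle states. So an
accepting run has exactly one machine $0$ and one machine $1$.

\medskip\noindent\emph{Tasks.}
Let the integer $M\geq 1$ exceed the absolute value of every weight of $\mc A$.
For a nonempty word $w=\sigma_1\cdots\sigma_\ell$, put $T=2M\ell$. We define an
acyclic graph of \emph{tasks} as follows.
\begin{itemize}
\item There is a chain of \emph{clock tasks} $c_0\to c_1\to\dots\to c_T$.
\item There is a task $(q,i)$ for each state $q$ of $\mc A$ and $0\le i\le\ell$.
\item For $1\le i\le\ell$ and each transition from $q$ to $q'$ with letter
$\sigma_i$ and weight $d$, there is a chain of $2(M+d)$ arcs from $(q,i-1)$ to
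$(q',i)$ through fresh tasks.
\item There are arcs $c_0\to(q,0)$ for initial $q$, and $(q,\ell)\to c_T$ for
final $q$.
\end{itemize}
Machine $j\bmod2$ owns $c_j$, machine $1$ owns every $(q,i)$, and owners alternate
along the chains. So every arc joins tasks with different owners. Apart from the
clock chain, the paths from $c_0$ to $c_T$ correspond to the accepting runs of
$\mc A$ on $w$. A run of weight $d$ gives a path with $T+2+2d$ arcs.

Each arc has a signal, sent by the owner of its source and received by the owner
of its target. For $j<T$ there is also a \emph{release} signal from $c_{j+1}$ to
$c_j$. The owner executes a task in three stages.
\begin{enumerate}
\item Receive on all incoming arcs.
\item Send on all outgoing arcs. For $c_j$ with $j>0$, also send the release
signal to $c_{j-1}$.
\item For $c_j$ with $j<T$, receive the release signal from $c_{j+1}$.
\end{enumerate}

\noindent\emph{The machine.}
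We encode $w$ by a path with blocks $0,\dots,\ell$, where block $i\geq1$ carries
$\sigma_i$. Block $0$ holds $c_0$ and the tasks $(q,0)$. Block $i\ge1$ holds the
next $2M$ clock tasks, the tasks $(q,i)$, and the chains leading to them. Each
signal is stored in the block of its receiving task. A block thus holds
boundedly many tasks and signals, and signals connect only equal or adjacent
blocks. So a finite control, computable from $\mc A$, can execute any task.

Machines $0$ and $1$ each start with a sweep that checks the encoding and
initializes the signals they receive. Each then repeatedly walks to any task it
owns and executes that task to its end. Tasks may be skipped or executed several
times. Machine $1$ may stop between any two tasks, whereas machine $0$ may stop
only after executing $c_T$. On stopping, a machine returns to the second node of
the path and enters its final state.

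\medskip\noindent\emph{Soundness.}
Suppose that the encoding of $w$ is accepted. For a task $v$, let $\tau(v)$ be the
first time at which a step of its stage 2 is performed. The time $\tau(c_T)$
exists. By (S1), if $u\to v$ is an arc and $\tau(v)$ exists, then $\tau(u)$ exists
and $\tau(u)<\tau(v)$. In particular, $\tau(c_0)<\dots<\tau(c_T)$. Call the
interval between $\tau(c_j)$ and $\tau(c_{j+1})$ \emph{round $j$}. By (S1) for the
release signal, machine $j\bmod2$ remains inside $c_j$ throughout round $j$.

Take an accepting run of $\mc A$ with weight $d$. Its path has $T+1+2d$ tasks
strictly between $c_0$ and $c_T$, none of them a clock task. Their times increase,
and each lies in one of the $T$ rounds. Consecutive tasks have different owners,
so they cannot lie in the same round. Hence $T+1+2d\le T$, that is, $d<0$.

\medskip\noindent\emph{Completeness.}
Suppose that all accepting runs of $\mc A$ on $w$ have negative weight. Then every
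path from $c_0$ to $c_T$ has at most $T$ arcs. For each task $v$ from which $c_T$ is
reachable, define its \emph{level} as $T$ minus the length of a longest path from
$v$ to $c_T$. Levels may be negative. They increase strictly along arcs, the task
$c_j$ has level $j$, and all tasks of level $j$ belong to machine $j\bmod2$.

After both initial sweeps, we execute these tasks once each, in order of
increasing level, with $c_j$ last in level $j$. Stage 3 of $c_j$ is postponed until
just after stage 2 of $c_{j+1}$. Its owner is therefore free again before level
$j+2$ begins. Every signal is sent at most once and received at most once, and
it is received only after being sent. By (S2), all histories are legal. Both
machines can then stop, and the target is reached.

\medskip
So some path in $\mc P$ is accepted iff $\mc A$ is a positive instance of (K).
\end{proof}

\subsection{Proof of the classification}

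\begin{proof}[Proof of Theorem~\ref{thm:main}]
The decidable cases follow from Theorem~\ref{thm:index} and
Proposition~\ref{prop:subword}. By Proposition~\ref{prop:criteria}, the algorithms
are uniform in $L$. Propositions~\ref{prop:one} and~\ref{prop:two} cover all other
cases.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:regular}]
For subword-closed $L$, the accepted strings form an MSO-definable set, which is
regular. For repeatable $L$, view suffixes as $1$-graphs and prefixes as
$1$-contexts, and combine Theorem~\ref{thm:index} with the Myhill--Nerode theorem.

For any other $L$, use the pebbles of Proposition~\ref{prop:one} on a sequence of
$\mathsf a$-blocks followed by $\mathsf b$-blocks. Start one pebble on the first
block of each kind and advance the two in turn. Accept if, after equally many
advances, each is on the last block of its kind. This checks that the two
numbers of blocks are equal, which is not a regular property.
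\end{proof}

\section{Conclusion}

We have determined, for each finite register type and each fixed number of
machines, whether reachability over hyperedge-replacement grammars is decidable
with no bound on reversals or registers. For one machine, undecidability needs
both an operation that enables later ones and a sequence of operations whose
repetition can be detected. For two or more machines, with a target that can
assign them distinct roles, the first of these suffices.

We have not determined the complexity of the decidable cases. For $n=1$ the
number $N$ in Proposition~\ref{prop:finite} is at most doubly exponential in the
size of $D$. For general $n$ our bound iterates the Burnside function $\beta$.
Although Proposition~\ref{prop:finite} implies (RB), a fixed register type may
admit a much smaller bound. Another open case lies between our setting and that
of~\cite{DM}: one unrestricted machine running alongside reversal-bounded ones.
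The reduction of Proposition~\ref{prop:two} does not cover it, because it
places no bound on the reversals of either active machine.

\end{document}
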